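\documentclass[oneside,english,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\env}{\mathfrak{e}}
\newcommand{\bnv}{\mathfrak{b}}
\newcommand{\txtd}{\mathrm{d}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title[Equilibration time of bistable neural fields]{Equilibration in time $O(L^2)$ for bistable excitatory Amari neural fields at fixed small noise}
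\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the stochastic Amari equation in its gradient form, on a domain of size $L$ in dimension $d\ge2$. The kernel is smooth, compactly supported, nonnegative and nonnegative definite, and it is also the covariance of the noise. The gain is a symmetric bistable Lipschitz sigmoid which is constant near the two stable states. For every fixed, sufficiently small noise level and all large $L$, we prove that solutions synchronize and mix within time $CL^2$, and that the spectral gap is at least $c/L^2$. On a cube the mixing time is at least $cL^2/(\log L)^{2d}$. This establishes the Lifshitz law for these fields, up to the logarithm in the lower bound. The proof rests on the fact that a bounded change of the drift moves a Gibbs measure rigidly through space.
\end{abstract}

\subjclass[2010]{Primary: 60H15, 92C20; Secondary: 60K35, 82C24}
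\keywords{Stochastic Amari equation; gradient flow; Gibbs measure; mixing time; spectral gap; Lifshitz law; phase coexistence.}
\maketitle

\section{Introduction}

This paper is about the time needed to reach equilibrium in the neural field
\begin{equation}\label{eq:amari}
\txtd U_t=\Big[-U_t+\int_{\Bcal}J(\cdot-y)f(U_t(y))\,\txtd y\Big]\txtd t+\eps\,\txtd W_t .
\end{equation}
Here $\Bcal\subset[0,L]^d$ is a piece of tissue, $J$ is the connectivity kernel, $f$ is the gain, and $W$ is a Wiener process with spatial covariance $J$. The deterministic model is due to Amari~\cite{Amari}. Kuehn and T\"olle~\cite{KT} showed that for nonnegative definite $J$ the drift is a gradient in a nonlocal Hilbert space, and they related this structure to a Gibbs measure. They interpret the gradient regime as the one in which the field dissipates energy and equilibrates.

How long does this take? Otsetova and T\"olle~\cite{OT} prove exponential mixing at an explicit rate under a contraction condition, which excludes bistability. For bistable systems there are large deviation results~\cite{KR} and Eyring--Kramers asymptotics~\cite{BD}, in which the domain is fixed and $\eps\to0$. We keep $\eps$ fixed and let the domain grow. Large deviations then occur at a positive density of places at all times, so the field does not stay close to any deterministic solution.

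We treat the balanced case, in which the quiescent state $0$ and the active state $1$ have the same energy. No input arrives from outside $\Bcal$, so the boundary selects the quiescent state. An active region can then be removed only by its surface tension. If its edge retreats at a speed proportional to its curvature, it should disappear in a time of order $L^2$. This prediction is known as the Lifshitz law~\cite{Lif,HF}.

The corresponding question for the Ising model with plus boundary conditions has a long history. At zero temperature the law is known, up to logarithms for $d\ge3$~\cite{FSS,CMST,Lac}. Motion by curvature has also been derived when the interaction range tends to infinity~\cite{DOPT,KS}. At a fixed low temperature, the best upper bounds known to us are $L^{O(\log L)}$ for $d=2$~\cite{MT,LMST} and $\exp(L^{d-2+o(1)})$ for $d\ge3$~\cite{Sug}. For lower bounds see~\cite{BM}. We know of no earlier proof of the $L^2$ upper bound for a finite-range reversible model with phase coexistence at a fixed positive temperature.

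In this work we prove that bound for~\eqref{eq:amari}, in every dimension $d\ge2$ and for domains of any shape. On cubes we prove a lower bound which matches it up to a power of $\log L$. We assume that $J$ is smooth, compactly supported, nonnegative and nonnegative definite, that $f$ is a symmetric bistable Lipschitz sigmoid with flat ends, and that $\eps$ is small, independently of $L$. The precise statement is Theorem~\ref{thm:main}.

The proof avoids any analysis of a fluctuating interface. Zhang~\cite{Zhang} observed that replacing $J$ by $J-v\cdot\nabla J$ makes a steady pattern travel with velocity $v$. We show that, because of the gradient structure, the same replacement makes the whole Gibbs measure travel. The replacement changes the drift by $O(|v|)$ at every point, so a constant input of that size dominates it. An input $\delta/L$ with small $\delta$ cannot overcome surface tension in a region of size $O(L)$. We can therefore cover $\Bcal$ by an active droplet in equilibrium, and drag the droplet away at a speed of order $1/L$ while it stays above every solution of~\eqref{eq:amari}. This takes a time of order $L^2$. Continuous translation invariance is essential here, and the argument says nothing about lattice models.

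\subsection*{Structure of the paper}
Section~\ref{sec:model} contains the assumptions, the main theorem and the dragging construction. Section~\ref{sec:gibbs} provides the equilibrium estimates. The main theorem is proved in Section~\ref{sec:erg}. Examples are given in Section~\ref{sec:ex}, and Section~\ref{sec:sum} discusses what remains open.

\section{The bistable stochastic Amari model}\label{sec:model}

Throughout, $d\ge2$ and the following two assumptions are in force.

\begin{assumption}\label{ass:f}
The gain $f:\R\to[0,1]$ is nondecreasing with Lipschitz constant $\lambda$, and
\begin{enumerate}
\item $f(1-s)=1-f(s)$ for all $s$,
\item $f(s)\le s$ for $0\le s\le1/2$,
\item $f=0$ on $(-\infty,2\kappa]$ for some $\kappa\in(0,1/4)$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:J}
The kernel $J\in C^\infty(\R^d)$ is even, nonnegative and supported in $(-1,1)^d$. It has integral one, and $\hat J\ge0$.
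\end{assumption}

The size of the support only fixes the unit of length. Put $\vp(s)=\int_0^sf$. Then
\begin{equation}\label{eq:phi}
0\le\vp(s)\le|s|,\qquad \vp(s)=s-\tfrac12+\vp(1-s).
\end{equation}
The double well $s^2/2-\vp(s)$ is symmetric about $1/2$. It is nonnegative, and it is at least $\kappa^2/8$ on $[\kappa/2,1-\kappa/2]$.

Let $W$ be the two-sided Wiener process with $\E W_t(x)W_t(y)=|t|J(x-y)$. It is smooth in $x$. In the notation of~\cite{KT}, where $K$ is the integral operator, the noise coefficient is $B=K^{1/2}$. The Gibbs formula is stated there for $B=K$, so we prove the version we need in Lemma~\ref{lem:move}. Set
\[
\beta=2/\eps^2,\qquad Z_t=\eps\int_{-\infty}^te^{-(t-s)}\,\txtd W_s .
\]
Thus $Z_t$ is a centered Gaussian field with covariance $J/\beta$. Its restrictions to sets at mutual distance at least $1$ are independent. All distances and diameters refer to the maximum norm. Let $\gamma_h$ be the law of $h+Z_0$, and define
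\[
\mu_\Bcal(\txtd u)\propto\exp\Big(\beta\int_\Bcal\vp(u)\Big)\gamma_0(\txtd u).
\]

Write $\|u\|_A=\sup_A|u|$. Let $U^u$ be the solution of~\eqref{eq:amari} with initial datum $u\in C(\Bcal)$, and let $P_t$ be the transition semigroup. Let $\mathcal W$ be the Wasserstein distance for the metric $1\wedge\|u-v\|_\Bcal$. For $\Bcal\subset[0,L]^d$ we define
\[
t_{\rm mix}=\inf\Big\{t\ge0:\ \sup_{\|u\|_\Bcal\le L}\mathcal W\big(P_t(u,\cdot),\mu_\Bcal\big)\le\tfrac1{10}\Big\}.
\]

\begin{thm}\label{thm:main}
Let $d\ge2$ and let Assumptions~\ref{ass:f} and~\ref{ass:J} hold. There are $\eps_0,c,C>0$, depending only on $d,J,f$, such that the following holds for every $\eps\in(0,\eps_0]$, every integer $L\ge L_0(\eps)$ and every nonempty closed $\Bcal\subset[0,L]^d$.
\begin{enumerate}
\item For every $t\ge CL^2$,
\[
\P\Big(\sup_{\|u\|_\Bcal,\|v\|_\Bcal\le L}\|U^u_t-U^v_t\|_\Bcal\le e^{-L/3}\Big)\ge1-\frac1L .
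\]
In particular, $t_{\rm mix}\le CL^2$.
\item The measure $\mu_\Bcal$ is the unique invariant measure, it is reversible, and
\[
\|P_tF-\mu_\Bcal(F)\|_{L^2(\mu_\Bcal)}\le e^{-ct/L^2}\|F\|_{L^2(\mu_\Bcal)},\qquad t\ge0,\ F\in L^2(\mu_\Bcal).
\]
\item If $\Bcal=[0,L]^d$, then $t_{\rm mix}\ge cL^2/(\log L)^{2d}$.
\end{enumerate}
\end{thm}

On the whole space the two phases coexist, and the theorem gives a stretched exponential rate of relaxation within each of them.

\begin{cor}\label{cor:whole}
Under the same assumptions, let $\Bcal=\R^d$ and $0<\eps\le\eps_0$. There is $\rho_\infty<1/2$ such that the solution with $U_0=Z_0$ satisfies
\[
|\E f(U_t(x))-\rho_\infty|\le e^{-ct^{1/3}}
\]
for all $x$ and all large $t$. For $U_0=1+Z_0$ the same holds with $1-\rho_\infty$ in place of $\rho_\infty$.
\end{cor}

Constants $c,C$ depend only on $d,J,f$ and may change from line to line. We always take $\beta$ large in terms of them. A \emph{cell} is a closed unit cube with integer vertices, and a \emph{box} is a rectangular union of cells. We identify a set of cells with its union, so that $|A|$ is both a volume and a number of cells. Two cells \emph{touch} if they intersect, and $A^+$ is the set of cells touching $A$. Standard Gaussian estimates give, for a cube $\Lambda$ of side $\ell$,
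\begin{equation}\label{eq:gauss}
\E\|Z_0\|_\Lambda\le C\sqrt{\log(2\ell)},\qquad \P(\|Z_0\|_\Lambda>\ell/2)\le e^{-\ell}\quad\text{for large }\ell .
\end{equation}

\subsection{Gibbs measures in motion}

We compare~\eqref{eq:amari} with fields in which some neurons are forced to fire.

\begin{defn}
An \emph{environment} is a triple $\env=(\Omega,\Gamma,h)$, where $\Gamma\subset\Omega$ are bounded Borel sets and $h\in[0,1]$. We call $\Gamma$ the \emph{clamp}, and set
\[
\vp_\env(x,s)=1_{\Omega\setminus\Gamma}(x)\vp(s)+1_\Gamma(x)(s-\tfrac12),\qquad f_\env=\partial_s\vp_\env\in[0,1],
\]
\[
\mu_\env(\txtd u)=\Zcal_\env^{-1}\exp\Big(\beta\int\vp_\env(x,u(x))\,\txtd x\Big)\gamma_h(\txtd u),\qquad
\rho_\env(x)=\int f(u(x))\,\mu_\env(\txtd u),
\]
where $\Zcal_\env$ is the normalizing constant. If $\Gamma=\emptyset$, we write $\env=(\Omega,h)$.
\end{defn}

The dynamics in the environment $\env$ is
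\begin{equation}\label{eq:env}
\txtd U_t=[-U_t+h+J*f_\env(\cdot,U_t)]\,\txtd t+\eps\,\txtd W_t .
\end{equation}
It can be considered on $\R^d$ or on any box containing $\Omega$. It has a unique pathwise solution, obtained by Picard iteration from
\begin{equation}\label{eq:duh}
U_t=e^{-(t-s)}(U_s-Z_s)+Z_t+\int_s^te^{-(t-\sigma)}\big(h+J*f_\env(\cdot,U_\sigma)\big)\,\txtd\sigma .
\end{equation}
Since $J\ge0$ and $f$ is nondecreasing, Gronwall's lemma gives a \emph{comparison principle}. If $\bar U$ has the same noise as $U$, has drift at least $-\bar U+h+J*f_\env(\cdot,\bar U)$, and starts above $U$ on a box containing $\Omega$, then it stays above $U$ there.

The next lemma combines Zhang's observation~\cite{Zhang} with the classical fact that a skew-symmetric perturbation of a gradient drift preserves the Gibbs measure~\cite{HHS}.

\begin{lem}\label{lem:move}
Let $v\in\R^d$, and let $U$ solve
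\begin{equation}\label{eq:moving}
\txtd U_t=\big[-U_t+h+(J-v\cdot\nabla J)*f_\env(\cdot-vt,U_t)\big]\txtd t+\eps\,\txtd W_t ,
\end{equation}
where $U_0$ has law $\mu_\env$ and is independent of the future noise. Then $U_t(\cdot+vt)$ has law $\mu_\env$ for every $t\ge0$. For $v=0$ the process is reversible.
\end{lem}

\begin{proof}
Absorbing $h$ into the argument of $\vp_\env$, we may take $h=0$. Fix a bounded time interval and a bounded set containing all the relevant translates of $\Omega$. The laws on this set are unchanged if we periodize $J$ with a large period, so we work on a torus.

First replace $J$ by a symmetric partial sum $J_N$ of its Fourier series. The range of $K_N=J_N*{}$ is a finite-dimensional space, on which we use the nonlocal inner product $(u,u')_{-1}=(u,K_N^{-1}u')_{L^2}$ of~\cite{KT}. In this space the noise is a standard Brownian motion and $A=v\cdot\nabla$ is skew-symmetric. The functional $\Theta(u)=\frac12\|u\|_{-1}^2-\int\vp_\env(\cdot,u)$ has gradient $\nabla\Theta(u)=u-J_N*f_\env(\cdot,u)$. Hence $V_t=U_t(\cdot+vt)=e^{tA}U_t$ solves
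\[
\txtd V_t=-(1-A)\nabla\Theta(V_t)\,\txtd t+\eps\,e^{tA}\txtd W_t ,
\]
and $\int e^{tA}\txtd W_t$ is again a standard Brownian motion. For $A=0$ the density $e^{-\beta\Theta}$ is reversible. It remains invariant in general, because $\operatorname{div}(e^{-\beta\Theta}A\nabla\Theta)=0$.

Now let $N\to\infty$. The kernels converge in $C^1$, and the truncated Gaussian fields converge uniformly in probability. The Gibbs measures converge weakly because $\vp_\env$ grows linearly. The solutions converge in law by Gronwall's lemma.
\end{proof}

Taking $v=0$ and letting $t-s\to\infty$ in~\eqref{eq:duh}, we see that
\begin{equation}\label{eq:rep}
\mu_\env\text{ is the law of }Z+Y,\text{ where $Z$ has law $\gamma_0$ and }0\le Y\le2 .
\end{equation}

\subsection{Dragging a droplet}

Let $M\ge8$ be a multiple of $4$, to be fixed in Proposition~\ref{prop:decay}. A \emph{barrier at scale $L$} is an environment
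\begin{equation}\label{eq:barrier}
\bnv=\big([-a,2ML]^d,\ [ML,ML+L]^d,\ \bar h\big),\qquad a\in\{0,L\}.
\end{equation}
Its clamp is a distant translate of $[0,L]^d$.

\begin{prop}\label{prop:drag}
Let $L$ be large and $\Bcal\subset\Lambda=[0,L]^d$. Let $\bnv$ be a barrier with $\bar h=h+\eta$, where $h\ge0$ and $\eta\ge L^{-3d-3}$. There is a process $\bar U$, driven by $W$, with the following properties.
\begin{enumerate}
\item From a deterministic time $t_1\le CML/\eta$ on, $\bar U$ solves~\eqref{eq:env} for $\bnv$ and has law $\mu_\bnv$.
\item With probability at least $1-e^{-L}$, every solution $U$ for $(\Bcal,h)$ with $U_0\le L$ satisfies $U_t\le\bar U_t$ on $\Lambda$ for all $t\ge L$.
\end{enumerate}
\end{prop}

\begin{proof}
Put $\mathbf 1=(1,\dots,1)$. Translate $\bnv$ by $-ML\mathbf 1$, so that its clamp is $\Lambda$. Start $\bar U$ from the Gibbs measure of this environment and run~\eqref{eq:env} until time $L$. By~\eqref{eq:gauss} and~\eqref{eq:rep}, $\bar U_0\ge-L$ on $\Lambda$ with probability at least $1-e^{-L}$. The clamp fires at rate $1$, so on this event~\eqref{eq:duh} gives
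\[
\bar U_L-U_L\ge-2Le^{-L}+\eta(1-e^{-L})\ge0\qquad\text{on }\Lambda .
\]
Next run~\eqref{eq:moving} with $v=\eta\mathbf 1/(d\|\nabla J\|_{L^1})$, until the time $t_1$ at which the moving environment reaches $\bnv$. After that, run~\eqref{eq:env} for $\bnv$. Lemma~\ref{lem:move} gives the first property.

The moving domain contains $\Lambda$ at all times, and the term involving $v\cdot\nabla J$ is at most $\eta$ in absolute value. The drift of $\bar U$ is therefore always at least $-\bar U+h+J*(1_\Bcal f(\bar U))$. The comparison principle gives the second property.
\end{proof}

\subsection{A relaxation criterion}

Let $\Omega$ be contained in a cube $\Lambda$ of side $\ell\ge1$. We say that $\env$ \emph{relaxes in time $\tau$} if its semigroup satisfies
\[
|P_tF(u)-P_tF(v)|\le2(1+\|u\|_\Lambda+\|v\|_\Lambda)e^{-t/\tau}
\]
for all $t,u,v$ and all measurable nondecreasing $F:C(\Lambda)\to[0,1]$. The following is a quantitative form of the order reversal argument of~\cite{BS}.

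\begin{lem}\label{lem:relax}
\begin{enumerate}
\item[(a)] Every such $\env$ relaxes in time $\exp(C\beta\ell^{d+2})$.
\item[(b)] Let $\ell\ge\beta$, and let $U^\pm$ be the solutions starting from $\pm\ell$. If $\|U^+_{t_0}-U^-_{t_0}\|_\Lambda\le\ell^{-d}$ with probability at least $1/2$, then $\env$ relaxes in time $20(t_0+1)$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $m=4+4\E\|Z_0\|_\Lambda$. For any coupling of two solutions, the sum $N_t$ of their norms satisfies $\E N_t\le e^{-t}N_0+m$, by~\eqref{eq:duh}. Suppose there are $T\ge1$ and $p>0$ such that, whenever $N_0\le8m$, some coupling achieves $U^u_T\le U^v_T$ with probability at least $p$.

We use this coupling in successive rounds of length $T$. We use a common noise in rounds which start with $N>8m$, and at all times after the first success. Let $V=1+pN/(8m)$ before the first success and $V=0$ afterwards. If $N\le8m$, the expected value of $V$ after the next round is at most
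\[
1-p+p(e^{-1}+\tfrac18)\le1-p/2 .
\]
If $N>8m$, it is at most $1+pN/(16m)$. In both cases it is at most $(1-p/4)V$. Order persists after a success, so $\env$ relaxes in time $4T/p$.

To construct the coupling, put $g=J*1_{\Lambda^+}$ and $\sigma^2=\int_{\Lambda^+}g\le(\ell+2)^d$. Note that $g=1$ on $\Lambda$. For $0\le s\le1$ we have
\[
W_s=W_s^\perp+s\xi g/\sigma ,\qquad \xi=\sigma^{-1}\int_{\Lambda^+}W_1,
\]
where $\xi$ is standard normal and independent of $W^\perp$. Drive $U^v$ by $W$, and drive $U^u$ by the noise with $-\xi$ in place of $\xi$. Then $y=\max_\Lambda(U^u-U^v)$ satisfies $\dot y\le-y+\lambda y_+-2\eps\xi/\sigma$ almost everywhere. If $y(0)\le D$ and $2\eps\xi/\sigma\ge(\lambda+1)D$ for some $D>0$, then $y(1)\le0$. So the coupling succeeds whenever $\xi\ge CD\sqrt\beta\,\ell^{d/2}$.

Taking $D=8m\le C\ell$ proves (a). For (b), note that $8m\le\ell$. Use a common noise until time $t_0$, and then take $D=\ell^{-d}$. This gives $p\ge1/5$ with $T=t_0+1$.
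\end{proof}

Bounded nondecreasing functions determine measures, so $\mu_\env$ is the only invariant measure. By comparison, $\rho_{(\Omega,h)}$ is nondecreasing in $\Omega$. Suppose that $\env$ relaxes in time $\tau$. Let $U,U'$ be solutions with the same noise, whose initial data are independent of the future noise. Comparison with the solutions from $U_0\vee U_0'$ and $U_0\wedge U_0'$ gives, for $x\in\Lambda$,
\begin{equation}\label{eq:relax}
\E|f(U_t(x))-f(U_t'(x))|+|\E f(U_t(x))-\rho_\env(x)|\le C\big(\ell+\E\|U_0\|_\Lambda+\E\|U_0'\|_\Lambda\big)e^{-t/\tau}.
\end{equation}

\section{The Gibbs measures at small noise}\label{sec:gibbs}

We now show that a barrier with input $\delta/L$ is in the quiescent phase near $[0,L]^d$. We begin with a bound on the cost of changing an environment.

\begin{lem}\label{lem:change}
If $\env$ and $\env'$ have the same input and differ only on a set $X$ of cells, then
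\[
|\log(\Zcal_\env/\Zcal_{\env'})|\le C\beta|X|,\qquad \|\txtd\mu_\env/\txtd\mu_{\env'}\|_{L^2(\mu_{\env'})}\le e^{C\beta|X|}.
\]
In particular, $\mu_\env(\Acal)\le e^{C\beta|X|}\mu_{\env'}(\Acal)^{1/2}$ for every event $\Acal$.
\end{lem}

\begin{proof}
Let $\Delta=\int_X(\vp_\env-\vp_{\env'})(\cdot,u)$. In the representation~\eqref{eq:rep} we have $2|\Delta|\le C|X|+\frac14\int_XZ^2$. The operator with kernel $J$ on $L^2(X)$ has norm at most $1$ and trace $J(0)|X|$. Hence $\E\exp(\frac\beta4\int_XZ^2)\le e^{C|X|}$, and $\mu_{\env'}(e^{2\beta|\Delta|})\le e^{C\beta|X|}$. The claims follow from the inequalities of Jensen and Cauchy--Schwarz.
\end{proof}

\subsection{Contours}

For the rest of this section, $\Omega$ is a box and $\Gamma$ is a union of cells. Given a field $u$, we label a cell $Q$
\begin{itemize}
\item \emph{down}, if $Q\not\subset\Omega^+$ or $u\le\kappa$ on $Q$;
\item \emph{up}, if $Q\subset\Omega$ and $u\ge1-\kappa$ on $Q$;
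\item \emph{bad} otherwise.
\end{itemize}
The geometric facts below use only three properties of a labelling: all but finitely many cells are down, up cells lie in $\Omega$, and up and down cells never touch. A \emph{contour} is a connected component $S$ of the bad cells. Its \emph{hull} $\hat S$ is the complement of the unbounded component of $\R^d\setminus S$.

A \emph{pattern} is a partition $(S,E_+,E_-)$ of all cells such that $S$ is finite and nonempty, $E_+\subset\Omega$, and $E_+$ does not touch $E_-$. Let $\partial S$ be the set of cells of $S^+$ which are not in $S$, and let $X\subset S^+$. A labelling \emph{fits the pattern outside $X$} if, apart from cells in $X$, the cells of $S$ are bad, those of $\partial S\cap E_+$ are up, and those of $\partial S\cap E_-$ are down. Given $S$, there are at most $C^{|S|}$ choices of $E_\pm$ and $X$. Every row of cells which meets $E_+$ contains a cell of $S$, so
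\begin{equation}\label{eq:vol}
|E_+|\le|S|\diam\Omega .
\end{equation}

\begin{lem}\label{lem:geo}
\begin{enumerate}
\item[(a)] Let $S$ be a contour and $O$ a component of $\R^d\setminus S$. The cells of $\partial S$ with interior in $O$ are all up or all down. We call this the label of $O$.
\item[(b)] Let $G$ be a connected component of the non-down cells. The labelling fits a pattern, with $X=\emptyset$, in which $S\subset G$ is a contour, $G\cup E_+\subset\hat S$, and
\[
|S|\ge\max\{\diam G,\ |G|^{1-1/d}\}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
By unicoherence of $\R^d$, every component of the complement of a compact connected set has connected boundary. The cells in (a) cover the boundary of $O$, each of them meets it, and none is bad. This proves (a).

For (b), let $O$ be the unbounded component of $\R^d\setminus G$. The cells of $G$ which meet its boundary touch down cells, so they are bad. They are connected, so they lie in one contour $S$, and $G\subset\hat S$. Assign each remaining cell to $E_+$ or $E_-$ according to the label of its component of $\R^d\setminus S$. Touching cells from different components both lie in $\partial S$, so $E_+$ does not touch $E_-$. Every cell of $E_+$ is up or lies between two up cells of a row, so $E_+\subset\Omega$. Finally, $S$ and $\hat S$ have the same projections onto the coordinate hyperplanes, and the Loomis--Whitney inequality gives $|\hat S|^{d-1}\le|S|^d$.
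\end{proof}

The next lemma is a version of the Peierls estimate.

\begin{lem}\label{lem:peierls}
There are $\delta_0,c_1,C_1>0$ with the following property. Suppose that $h\diam\Omega\le\delta_0$ and $\Gamma\subset E_-\setminus\partial S$. Then the event $\Acal$ that the labelling fits $(S,E_+,E_-)$ outside $X$ satisfies
\[
\mu_\env(\Acal)\le\exp\big(-\beta(c_1|S|-C_1|X|)\big).
\]
\end{lem}

\begin{proof}
\emph{Step 1: factorization.} Let $\env'$ be obtained by clamping the cells of $X\cap\partial S\cap E_+$ and removing those of $X\cap\partial S\cap E_-$ from the domain. Put $E_\pm^\circ=E_\pm\setminus\partial S$. On $\Acal$, the flat ends of $f$ and~\eqref{eq:phi} give
\[
\int\vp_{\env'}(\cdot,u)=\Psi(u)+\int_{E_+^\circ}\vp(1-u)+\int_{E_-^\circ}\vp_\env(\cdot,u),
\]
where
\[
\Psi(u)=\int_S\vp_\env(\cdot,u)+\int_{E_+}(u-\tfrac12).
\]
We insert this formula in $\Zcal_{\env'}\mu_{\env'}(\Acal)$, and then enlarge $\Acal$ to the event $\Acal_0$ that all cells of $S\setminus X$ are bad.

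Tilting $\gamma_h$ by $\exp(\beta\int_{E_+}u)$ preserves the covariance and adds $J*1_{E_+}$ to the mean. This function equals $1$ on $E_+^\circ$ and $0$ on $E_-^\circ$. Under the tilted measure the fields on $S$, $E_+^\circ$ and $E_-^\circ$ are independent. On $E_+^\circ$, the field $1-u$ has the law of $Z_0-h$, which lies below $Z_0+h$. Therefore
\[
\Zcal_{\env'}\mu_{\env'}(\Acal)\le\gamma_h(1_{\Acal_0}e^{\beta\Psi})\,\Zcal_+\Zcal_-,\qquad
\Zcal_\pm=\gamma_h\Big(\exp\Big(\beta\int_{E_\pm^\circ}\vp_\env(\cdot,u)\Big)\Big).
\]
Since $\vp_\env\ge0$ on $S^+$, we have $\Zcal_+\Zcal_-\le\Zcal_\env$. Lemma~\ref{lem:change} now gives
\begin{equation}\label{eq:step1}
\mu_\env(\Acal)\le e^{C\beta|X|}\gamma_h(1_{\Acal_0}e^{\beta\Psi})^{1/2}.
\end{equation}

\emph{Step 2: the cost of a bad cell.} The function $\hat J$ decays rapidly and satisfies $\hat J(k)\le1-c\min\{|k|^2,1\}$. So for a small $\zeta>0$, the quadratic forms
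\[
q_A(u)=\frac12\int_A\Big(u^2+\zeta\sum_{1\le|j|\le d+1}|\partial^ju|^2\Big)
\]
satisfy $q_{\R^d}(z)\le\frac12\|z\|_{-1}^2$, where $\|z\|_{-1}^2=(2\pi)^{-d}\int|\hat z|^2/\hat J$.

For a cell $Q$ of $S$, let $e_Q=q_Q(u)-\int_Q\vp_\env(\cdot,u)\ge0$. If $e_Q$ is small, the Sobolev inequality shows that $u$ oscillates by at most $\kappa/2$ on $Q$. If in addition $Q$ is bad, then $u\ge\kappa/2$ on $Q$, and also $u\le1-\kappa/2$ there if $Q\subset\Omega$. In either case $e_Q\ge\kappa^2/8$. Hence $e_Q\ge c_0$ for all bad cells, with some $c_0\in(0,1)$.

By~\eqref{eq:phi}, $q_Q(u)\le2e_Q+2$. Put $\theta=c_0/20$ and $\delta_0=\theta$. On $\Acal_0$ we obtain
\[
\int_S\vp_\env(\cdot,u)\le(1-\theta)q_S(u)-\tfrac{c_0}2|S\setminus X|+2\theta|S| .
\]
Write $u=h+Z_0$. Then $q_S(u)\le(1+\theta)q_S(Z_0)+\theta|S|$, and $h|E_+|\le\theta|S|$ by~\eqref{eq:vol}. Thus, on $\Acal_0$,
\[
\Psi(u)\le\Psi_0(Z_0)-\tfrac{c_0}4|S|+\tfrac{c_0}2|X|,\qquad \Psi_0(z)=(1-\theta^2)q_S(z)+\int_{E_+}(z-\tfrac12).
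\]

\emph{Step 3: a Gaussian integral.} Let $P$ be the operator of the form $2(1-\theta^2)q_S$ with respect to $\|\cdot\|_{-1}$. Then $0\le P\le1-\theta^2$ and $\operatorname{tr}P\le C|S|$, and
\[
\E e^{\beta\Psi_0(Z_0)}=\det(1-P)^{-1/2}\exp\Big(\beta\sup_z\big[\Psi_0(z)-\tfrac12\|z\|_{-1}^2\big]\Big).
\]
Since $z-\frac12\le\frac12z^2$, we have $\Psi_0\le q_{\R^d}$, so the supremum is nonpositive. The right side is therefore at most $e^{C|S|}$. Together with~\eqref{eq:step1}, this proves the lemma for large $\beta$.
\end{proof}

\subsection{Decay away from the clamp}

In dimension $d\ge3$ we must exclude thin fingers which emanate from the clamp. We cut them at a small cross-section, as in the minimal section method; see~\cite{Bod}.

\begin{prop}\label{prop:decay}
One can fix $M$ so that the following holds. Let $h\diam\Omega\le\delta_0$, let $Q$ be a cell and let $r\ge1$. Suppose that either $\Gamma=\emptyset$, or $\env$ is a barrier at a large scale $L$, with $Q\subset[-L,2L]^d$ and $r\le L$. Then
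\[
\mu_\env\big(Q\text{ lies in a connected set of non-down cells of diameter}\ge r\big)\le e^{-c\beta r}.
\]
\end{prop}

\begin{proof}
There are at most $C^n$ connected sets of $n$ cells whose hull contains $Q$. For $\Gamma=\emptyset$, the claim thus follows from Lemmas~\ref{lem:geo} and~\ref{lem:peierls}. In that case they also show that the non-down component of $Q$ has at least $n$ cells with probability at most $\exp(-c\beta n^{1-1/d})$.

Now let $\env$ be a barrier, and put $R=ML/2$. Let $B_j$ be the cube of side $2j+1$ centered at $Q$. Then $B_{R+1}$ is disjoint from $\Gamma$. Let $G_j$ be the component of $Q$ among the non-down cells of $B_j$, and let $s_j$ be the number of its cells in the outer layer of $B_j$. Fix $\vartheta=c_1/(2\cdot3^dC_1)$. We split the event into two cases.

\emph{Case 1: $s_j\le\vartheta|G_j|^{1-1/d}$ for some $j\in[R/2,R]$.} Relabel all cells outside $B_j$ as down, and all non-down cells in its outer layer as bad. Lemma~\ref{lem:geo}(b) applies to the new labelling and its component $G_j$. It gives a pattern with $Q\subset\hat S\subset B_j$ and $|S|\ge r$. The original labelling fits this pattern outside a set $X$ with $|X|\le3^ds_j\le c_1|S|/(2C_1)$. Summing Lemma~\ref{lem:peierls} over all such patterns and sets $X$ gives probability at most $e^{-c\beta r}$.

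\emph{Case 2: there is no such $j$.} Since $|G_j|\ge|G_{j-1}|+s_j$, concavity gives $|G_j|^{1/d}-|G_{j-1}|^{1/d}\ge\vartheta/d$. Hence $|G_R|\ge(\vartheta R/2d)^d$. This event depends only on the field outside $\Gamma$. By the finite range of $J$, the law of that field is unchanged if we clamp only the outer layer of $\Gamma$. This layer has at most $CL^{d-1}$ cells. By Lemma~\ref{lem:change} and the first paragraph, the probability is at most
\[
\exp\big(C\beta L^{d-1}-c\beta(ML)^{d-1}\big).
\]
The constants do not depend on $M$. For large $M$ the bound is at most $e^{-\beta L}$.
\end{proof}

From now on $M$ is fixed, and $\delta=\delta_0/(6M)$. The proposition applies to every barrier with $\bar h\le2\delta/L$.

\begin{cor}\label{cor:space}
Let $\env$ and $r$ be as in Proposition~\ref{prop:decay}, with input $h$. Let $\Lambda\subset\Omega$ be a box disjoint from $\Gamma$, and let $x\in\Lambda$ have distance at least $r+2$ from $\Omega\setminus\Lambda$. For a barrier, assume also that $x\in[-1,L+1]^d$. Then
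\[
\rho_\env(x)\le\rho_{(\Lambda,h)}(x)+3^de^{-c\beta r}.
\]
\end{cor}

\begin{proof}
We add auxiliary variables in the manner of Edwards and Sokal~\cite{ES}. Given $u$, declare the cells $Q\subset\Lambda$ \emph{open}, independently, with probabilities $1-\exp(-\beta\int_Q\vp(u))$. Open cells are not down. Let $\mathcal C$ consist of the cells of $\Omega\setminus\Lambda$ and the open cells connected to them through open cells. Let $\Lambda'$ be the set of cells of $\Lambda$ which do not touch $\mathcal C$.

Given $\mathcal C$, the density of $u$ with respect to $\gamma_h$ is a function of $u|_{\mathcal C}$ times $\exp(\beta\int_{\Lambda'}\vp(u))$. By independence, the field on $\Lambda'$ then has the same law as under $\mu_{(\Lambda',h)}$. Moreover $\rho_{(\Lambda',h)}\le\rho_{(\Lambda,h)}$. Fix a cell of $\Lambda$ containing $x$. If it is not in $\Lambda'$, then one of the $3^d$ cells touching it lies in a connected set of open cells of diameter at least $r$. Now apply Proposition~\ref{prop:decay}.
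\end{proof}

\section{Ergodicity on large domains}\label{sec:erg}

Propositions~\ref{prop:drag} and~\ref{prop:decay} already remove all large active regions within time $CL^2$. It remains to show that the small droplets created by the noise do not preserve a memory of the initial state. For this we first need a rough bound.

\subsection{A preliminary bound}

\begin{prop}\label{prop:rough}
Let $\ell\ge\beta$ be an integer, $\Lambda=[0,\ell]^d$ and $0\le h\le\delta/\ell$. Then $(\Lambda,h)$ relaxes in time $\tau(\ell)=\exp((\log\ell)^{d+5})$.
\end{prop}

\begin{proof}
Let $U^\pm$ start from $\pm\ell$, and put $t_0=\exp((\log\ell)^{d+4})$ and $\rho=\rho_{(\Lambda,h)}$. We claim that, for $t\ge t_0$ and $x\in\Lambda$,
\begin{equation}\label{eq:two}
\E f(U_t^+(x))\le\rho(x)+C\ell^{-2d-1},\qquad \E f(U_t^-(x))\ge\rho(x)-C\ell^{-2d-1}.
\end{equation}
Since $U^-\le U^+$, this and~\eqref{eq:duh} give $\E\|U^+_{2t_0}-U^-_{2t_0}\|_\Lambda\le C\ell^{-d-1}$. Lemma~\ref{lem:relax}(b) then finishes the proof.

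For the first inequality we may assume $x\in[0,\ell/2]^d$, because coordinate reflections preserve Assumption~\ref{ass:J}. Apply Proposition~\ref{prop:drag} at scale $\ell$, with $a=0$ and $\eta=\ell^{-3d-3}$. The domain of this barrier coincides with $\Lambda$ within distance $\ell/2$ of $x$. By Corollary~\ref{cor:space},
\[
\E f(U_t^+(x))\le\rho_{(\Lambda,h+\eta)}(x)+Ce^{-\ell}.
\]
Differentiation shows that $\rho_{(\Lambda,h)}(x)$ is Lipschitz in $h$ with constant $\lambda+\beta\ell^d$. The first inequality follows.

For the second, Proposition~\ref{prop:decay} with $r=1$ gives $\rho(x)\le e^{-c\beta}$. So there is nothing to prove unless $\beta\le C\log\ell$. In that case let $\Lambda'$ consist of the cells of $\Lambda$ within distance $\lceil\log\ell\rceil+2$ of $x$. The solution for $(\Lambda',h)$ starting from $-\ell$ lies below $U^-$. By Lemma~\ref{lem:relax}(a), this environment relaxes in time $\exp(C(\log\ell)^{d+3})$. By Corollary~\ref{cor:space}, $\rho_{(\Lambda',h)}(x)\ge\rho(x)-3^d\ell^{-c\beta}$. Now use~\eqref{eq:relax}.
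\end{proof}

\subsection{Synchronization}

Let $\Lambda=[0,L]^d$, where $L$ is large in terms of $\beta$. Let $\bar U$ be given by Proposition~\ref{prop:drag} with $h=0$, $\eta=\delta/L$ and $a=L$. Then $t_1\le CL^2$. Fix $t\ge t_1+2L$, and divide $\Lambda\times[t-L,t]$ into space-time cells $z=Q\times[s,s+1]$. Call $z$ \emph{hot} if $\bar U>2\kappa$ somewhere on $z$.

\begin{lem}\label{lem:hot}
With probability $1-o(1/L)$, uniformly in $t$, the following holds for all $n\ge L$. Every connected set of at most $n$ space-time cells contains at most $Cn/\beta$ hot cells.
\end{lem}

\begin{proof}
\emph{Step 1: local approximations.} Put $\ell_k=2^k\lceil\beta\rceil$ and $R_k=2\ell_k\lceil\tau(2\ell_k+1)\rceil$ for $0\le k\le k_*$, where $k_*$ is the first index with $\ell_{k_*}\ge(\log L)^2$. Then $R_{k_*}=L^{o(1)}$.

For $z=Q\times[s,s+1]$, consider the environment given by the cube of side $2\ell_k+1$ centered at $Q$ and the input $\delta/L$. Let $U^{z,k}$ be its solution which starts from $0$ at time $s-R_k$. We claim that
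\begin{equation}\label{eq:approx}
\E\sup_z|\bar U-U^{z,k}|\le e^{-\ell_k/2}.
\end{equation}
Let $\tilde U$ be the solution in the same environment which starts from $\bar U$ at time $s-R_k$. Then $\tilde U\le\bar U$. For $y\in Q^+$ and $\sigma\ge s-R_k/2$ we get
\begin{align*}
\E|f(\bar U_\sigma(y))-f(U^{z,k}_\sigma(y))|
&\le\rho_\bnv(y)-\E f(\tilde U_\sigma(y))+\E|f(\tilde U_\sigma(y))-f(U^{z,k}_\sigma(y))|\\
&\le C\ell_ke^{-\ell_k},
\end{align*}
by Corollary~\ref{cor:space}, Proposition~\ref{prop:rough} and~\eqref{eq:relax}. Inserting this into~\eqref{eq:duh} gives~\eqref{eq:approx}.

We also have $\P(\sup_z\bar U>3\kappa/2)\le Ce^{-c\beta}$. Indeed, outside an event of this probability, $|Z|\le\kappa/8$ on $z$, and $Q$ is down at all times of a grid of mesh $\kappa/8$ in $[s,s+1]$. Then~\eqref{eq:duh} gives $\bar U\le3\kappa/2$ on $z$.

\emph{Step 2: splitting into scales.} Define
\[
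\Acal_0(z)=\{\sup_zU^{z,0}>7\kappa/4\},\qquad \Acal_k(z)=\{\sup_z|U^{z,k}-U^{z,k-1}|>1/\ell_k\}\quad(k\ge1).
\]
By Step 1, $\P(\Acal_k(z))\le e^{-c\ell_k}$. For fixed $k$, the events attached to cells at mutual distances above $3R_k$ are independent. By~\eqref{eq:approx}, with probability $1-o(1/L)$ we have $\sup_z|\bar U-U^{z,k_*}|\le1/\beta$ for all $z$. In that case every hot cell satisfies one of the events $\Acal_k(z)$.

\emph{Step 3: counting.} We use the coarse-graining familiar from greedy lattice animals~\cite{CGGK}. Fix $k$ and $n\in[L,L^{d+1}]$, and put $b=R_k^{d+2}$ and $j=\lceil n/b\rceil\ge\sqrt L$. A connected set of at most $n$ cells is covered by a connected family of at most $Cj$ cubes from a fixed grid of mesh $b$. There are at most $L^{d+1}C^j$ such families.

If $\Acal_k$ occurs at $j(9R_k)^{d+1}$ cells of a family, then it occurs at $j$ cells with mutual distances above $3R_k$. The probability that this happens for some family is at most
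\[
L^{d+1}C^j\binom{Cjb^{d+1}}{j}e^{-c\ell_kj}\le L^{d+1}\big(Cb^{d+1}e^{-c\ell_k}\big)^j\le L^{d+1}e^{-\sqrt L},
\]
because $\log b\le C(\log\ell_k)^{d+5}$ and $\ell_k\ge\beta$ is large. Sum over $k$ and $n$. Outside the resulting event, the number of hot cells is at most $\sum_kCn/R_k\le Cn/\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts (1) and (2)]
Let $U^\pm$ solve~\eqref{eq:amari} on $\Lambda$ with initial data $\pm L$, and put $D=U^+-U^-\ge0$. By comparison it suffices to bound $D_t$. We work on the events of Proposition~\ref{prop:drag} and Lemma~\ref{lem:hot}. Let $H$ be the set of $(y,s)$ with $y\in\Bcal$ and $\bar U_s(y)>2\kappa$. Since $U^\pm\le\bar U$ and $f$ vanishes below $2\kappa$,
\[
\partial_sD\le-D+\lambda J*(1_HD),\qquad \|D_{t-L}\|_\Lambda\le2 .
\]
Consider an auxiliary random walk, with law $\mathbf P_x$, which starts at $x\in\Lambda$ at time $t$ and runs backwards to time $t-L$. It jumps at rate $\lambda$, with step density $J$. Iterating the integral form of the inequality gives
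\[
D_t(x)\le2e^{(\lambda-1)L}\,\mathbf P_x(\text{every jump lands in }H).
\]

Choose $C_2$ so that more than $C_2L$ jumps occur with probability at most $e^{-\lambda L}$. Call a time \emph{safe} if the walk is at distance at least $1$ from the section of $H$ at that time. If every jump lands in $H$, the walk stays in $\Lambda$ and makes no jump at a safe time. If it also makes at most $C_2L$ jumps, then the cells within distance $1$ of its trajectory form a connected set of at most $CL$ cells. By Lemma~\ref{lem:hot}, the total unsafe time is then at most $CL/\beta\le L/(2\lambda)$.

The indicator that no jump has occurred at a safe time, multiplied by the exponential of $\lambda$ times the elapsed safe time, is a martingale of mean one. Hence
\[
\mathbf P_x(\text{every jump lands in }H)\le e^{-\lambda L}+e^{-\lambda L+L/2},
\]
and $D_t(x)\le4e^{-L/2}\le e^{-L/3}$. Coupling with a stationary solution, and using~\eqref{eq:gauss} and~\eqref{eq:rep}, gives the bound on $t_{\rm mix}$. This proves (1).

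By Lemma~\ref{lem:relax}(b), $(\Bcal,0)$ relaxes in time $CL^2$. Thus $\|P_tF-\mu_\Bcal(F)\|_{L^2}\le C_Fe^{-ct/L^2}$ for every bounded nondecreasing $F$, with $C_F$ independent of $t$. Such functions span a dense subspace of $L^2(\mu_\Bcal)$. The semigroup is self-adjoint by Lemma~\ref{lem:move}, so the spectral theorem gives (2).
\end{proof}

\subsection{The lower bound}

We use a test function which is sensitive only to large contours, in the spirit of~\cite{BM}, and the forward-backward martingale decomposition of Lyons and Zheng~\cite{LZ}.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part (3)]
Let $\Omega=\Bcal=[0,L]^d$, $\mu=\mu_\Bcal$ and $\ell=\lceil\log L\rceil$. Call a contour \emph{large} if its diameter is at least $\ell$, and \emph{small} otherwise. Let $S$ be the union of the large contours, and put $N=|S|$.

\emph{Step 1: large contours.} Hulls of distinct contours are nested or disjoint, and the hull of a small contour is disjoint from $S$. Give each cell outside $S$ a \emph{phase} as follows. If it lies in the hull of a small contour, take the maximal such hull and use the label of its exterior. Otherwise use the label of the cell itself.

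Touching cells have the same phase, and on $\partial S$ the phase equals the label. If $S\ne\emptyset$, the phases therefore define a pattern which the labelling fits. Lemma~\ref{lem:peierls} and summation over $S$ give, for some $c_2>0$,
\begin{equation}\label{eq:expmom}
\mu(e^{c_2\beta N})\le\exp(CL^de^{-c\beta\ell})=1+o(1).
\end{equation}

\emph{Step 2: the test function.} Choose $n\ge c(L/\ell)^d$ disjoint boxes $B\subset\Omega$, each a cube of side $10\ell$. Put
\[
a_B(u)=\max_G\min_{Q\subset G}\int_Qu ,
\]
where $G$ runs over the connected sets of cells in $B$ of diameter at least $\ell$.

Suppose that no large contour touches $B$, so that its cells have a common phase. All cells of $B$ whose label differs from this phase lie in disjoint hulls of diameter less than $\ell$. Moreover, $B$ contains a connected set of cells, of diameter at least $\ell$, which carry the phase as their label. To find it, take a central segment of length $4\ell$ and go around each maximal hull along its connected boundary. Thus $a_B\le\kappa$ in the down phase, and $a_B\ge1-\kappa$ in the up phase.

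Regard $f(a_B)$ as a function of the finitely many cell averages. Let $F_B$ be its mollification with radius $\min\{\kappa/2,1/(10\lambda)\}$ in the maximum norm, and put $F=\sum_BF_B$. The gradient of $F_B$ has $\ell^1$-norm at most $\lambda$, and it vanishes unless a large contour touches $B$. Since $\hat J\le1$, the martingale part of $F(U_t)$ has quadratic variation at most $C\beta^{-1}\int_0^tN(U_s)\,\txtd s$.

\emph{Step 3: the stationary process.} Let $U_0$ have law $\mu$. It\^o's formula for $U$ and for its time reversal gives
\[
F(U_0)-F(U_t)=\tfrac12(\hat{\mathcal M}_t-\mathcal M_t),
\]
where $\mathcal M$ and $\hat{\mathcal M}$ are the forward and backward martingale parts. Let $A>0$. By Jensen's inequality and~\eqref{eq:expmom}, $\int_0^tN(U_s)\,\txtd s\le At$ outside an event of probability $2e^{-c_2\beta A}$. The exponential martingale inequality now gives, for $0<t\le n^2/A^2$,
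\begin{equation}\label{eq:LZ}
\P_\mu\big(F(U_0)-F(U_t)\ge n/4\big)\le2e^{-c_2\beta A}+2e^{-c\beta n^2/(At)}\le4e^{-c\beta A}.
\end{equation}

\emph{Step 4: an active initial state.} Let $\nu$ be the Gibbs measure for $(\Omega^+,\Omega^+\setminus\Omega,0)$. By~\eqref{eq:phi} and a Gaussian tilt, the law of $(1-u)|_\Omega$ under $\nu$ is the law of $u|_\Omega$ under $\mu$. By~\eqref{eq:expmom}, with $\mu$-probability $1-o(1)$ there is no large contour, and all phases are down. Step 2 therefore shows that
\[
\mu(\max_Ba_B\le\kappa)=1-o(1),\qquad \nu(F=n)=1-o(1).
\]
By Lemma~\ref{lem:change}, $\|\txtd\nu/\txtd\mu\|_{L^2(\mu)}\le e^{C\beta L^{d-1}}$. Take $A=C_3L^{d-1}$ with $C_3$ large. By Cauchy--Schwarz, the event in~\eqref{eq:LZ} then has probability $o(1)$ also when $U_0$ has law $\nu$.

If $F\ge3n/4$, then $\max_Ba_B>1/2$. The latter event is increasing, and $\nu(\|u\|_\Omega\le L)=1-o(1)$. So the solution starting from the constant $L$ satisfies $\max_Ba_B(U_t)>1/2$ with probability $1-o(1)$, uniformly for $t\le n^2/A^2$. The function $\max_Ba_B$ is $1$-Lipschitz, so the Wasserstein distance of this solution from $\mu$ is at least $\frac14-o(1)$. Finally, $n^2/A^2\ge cL^2/(\log L)^{2d}$.
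\end{proof}

\subsection{The whole space}

\begin{proof}[Proof of Corollary~\ref{cor:whole}]
The difference $U-Z$ solves a globally Lipschitz integral equation in the bounded functions, so $U$ is well defined. By translation invariance we may take $x=0$. Let $U^\ell$ be the solution for $\Bcal=[-\ell,\ell]^d$ with initial datum $Z_0$, and put $\rho_\ell=\rho_{([-\ell,\ell]^d,0)}(0)$. By comparison and uniqueness, $U^\ell\uparrow U$. Also $\rho_\ell\uparrow\rho_\infty\le e^{-c\beta}$.

By~\eqref{eq:rep} and comparison, $\E f(U^\ell_t(0))\le\rho_\ell$. Hence $\E f(U_t(0))\le\rho_\infty$. On the other hand, Corollary~\ref{cor:space}, relaxation in time $C\ell^2$ and~\eqref{eq:relax} give, for large $\ell$,
\[
\E f(U_t(0))\ge\E f(U_t^\ell(0))\ge\rho_\infty-Ce^{-c\ell}-C\ell e^{-ct/\ell^2}.
\]
Take $\ell=\lceil t^{1/3}\rceil$. The second statement follows from the symmetry $(U,W)\mapsto(1-U,-W)$.
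\end{proof}

\section{Examples of gains and kernels}\label{sec:ex}

\begin{ex}
The piecewise linear gain $f(s)=\min\{1,\max\{0,\frac12+\sigma(s-\frac12)\}\}$ satisfies Assumption~\ref{ass:f} for every slope $\sigma>1$. So does its convolution with an even smooth probability density of sufficiently small support.
\end{ex}

\begin{ex}
Let $g$ be an even smooth probability density with compact support. After a change of the unit of length, $g*g$ satisfies Assumption~\ref{ass:J}. Products of nonnegative definite functions are nonnegative definite. Hence the Gaussian kernel and the kernel $(1+|x|^2/2)^{-1}$ from~\cite[Section 4]{KT} are covered once they are multiplied by such a cutoff, of any width, and normalized. Isotropy is not required.
\end{ex}

\section{Summary \& Discussion}\label{sec:sum}

For balanced excitatory fields satisfying Assumptions~\ref{ass:f} and~\ref{ass:J}, at a fixed small noise level, the mixing time on a cube of side $L$ lies between $cL^2/(\log L)^{2d}$ and $CL^2$. The tissue thus retains an active state for a time of roughly the square of its linear size. The gradient structure enters twice: it identifies the equilibrium, and it allows that equilibrium to be moved by a bounded drift.

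Several questions remain. We have not removed the logarithm from the lower bound, and we do not claim that the spectral gap bound or the exponent $1/3$ is optimal. The dragging construction uses neither small noise nor the flat ends of the gain. Our equilibrium estimates and the synchronization step use both, so the logistic gain is not covered. Kernels with inhibition lack the comparison principle and would need a further idea. Finally, we have identified the time scale of motion by curvature at fixed noise, but not the limiting motion itself.

\end{document}
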